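# Fast Cross-Validation and the Coverage of the Jackknife+

Claude

*Autonomous unpublished manuscript*

## Abstract

The jackknife+ turns the models trained during cross-validation (CV) into prediction intervals whose miscoverage at nominal level $\alpha$ is at most $2\alpha$. For an incremental learner, the TreeCV algorithm of Joulani, György and Szepesvári trains all these models at a logarithmic overhead, but it reorders the data. We ask whether the guarantee survives. With the standard training order, the jackknife+ is valid even for order-dependent learners. We show that with the fixed order of TreeCV it can miss with probability $1/8$, however small $\alpha$ is, on exchangeable data. On independent data it can miss with probability $\Omega(1/\log(1/\alpha))$. For folds of size $b$, the worst-case miscoverage is $\alpha+1/b$ up to a logarithmic factor. In contrast, shuffling each batch gives miscoverage at most $2\lfloor\alpha(n+1)\rfloor/(n+2)<2\alpha$ for every learner and every number of folds. For leave-one-out CV on $n$ points, with $n$ divisible by four, this is exactly the worst case.

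## 1 Introduction

The models trained during cross-validation can be used to quantify the uncertainty of a prediction. Each held-out point is compared with a candidate test point under a model that has seen neither, and the candidate is rejected if its loss is the larger one in almost all comparisons. This is the principle behind cross-conformal prediction [Vovk, 2015] and the jackknife+ [Barber et al., 2021]. Its guarantee needs neither an accurate nor a stable learner.

The drawback is cost, since leave-one-out CV (LOOCV) trains one model per data point. For incremental learners, TreeCV [Joulani et al., 2015] is the natural remedy. It shares training between folds along a binary tree, and obtains $k$ models in about $\log_2 k$ passes over the data. However, different folds then receive the same points in different orders. For the CV estimate, Joulani et al. control this effect through a stability assumption. For prediction sets, the question is what can be guaranteed without such an assumption.

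Joulani et al. implement two versions of TreeCV. The *fixed* version feeds each batch in its stored order. The *randomized* version shuffles each batch, which typically lowers the variance in their experiments. In this paper we show that this choice decides whether the jackknife+ is valid (Table 1).

| Training order | Data | Worst-case miscoverage | Result |
|---|---|---|---|
| Standard, LOOCV | exchangeable | at most $(2r-1)/(n+1)$ | Prop. 1 (known argument) |
| Fixed TreeCV, LOOCV | exchangeable | at least $1/8$ if $5\cdot2^t\le n\le6\cdot2^t$ | Thm. 4 |
| Fixed TreeCV, LOOCV | i.i.d. | $\Omega(1/\log(1/\alpha))$ | Thm. 6 |
| Fixed TreeCV, folds of size $b$ | exchangeable | $\alpha+1/b$, up to a factor $O(\log n)$ | Thm. 8 |
| Randomized TreeCV | exchangeable | at most $2r/(n+2)$; attained for LOOCV if $4\mid n$ | Thms. 9, 10 |

*Table 1: Miscoverage with $n$ training points, where $r=\lfloor\alpha(n+1)\rfloor\ge1$.*

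Section 2 describes the setting. Section 3 proves the lower bounds for the fixed version, mainly by reducing them to coloring problems. Section 4 analyzes the randomized version through an orthogonal decomposition along the tree.

### 1.1 Related Work

Barber et al. [2021] prove the $2\alpha$ bound by counting in a tournament on the $n+1$ points. They assume a learner that ignores the order of its input, as does the recent extension of Gasparin [2026]. The bound of Vovk et al. [2018] averages one p-value per fold, so its proof applies to any training order. However, it has an additive term of order $1/b$ and is vacuous for LOOCV.

Order-dependent learners have been handled by changing the procedure. Barber et al. [2023] insert a random swap before fitting the leave-one-out models. Cheng et al. [2026] score each point with a model trained only on its predecessors. Neither covers the models of TreeCV. Random shuffling is not an automatic remedy either: Sornwanee [2026] shows that permutation invariance in distribution does not suffice for full conformal prediction.

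Our proofs borrow several combinatorial ideas. The colorings of increasing tuples are the classical ones for shift graphs [Erdős and Hajnal, 1968; Poljak and Rödl, 1981]. Cioabă et al. [2020] relate flips of matchings to reversals of signed permutations, and this relation underlies Lemma 3. The modular sum in Theorem 6 is close to Winkler's strategy for Levine's hat puzzle (see Buhler et al. [2021]). Lemma 7 is a known deletion-correcting code. The last step of Theorem 9 follows Hoffman's eigenvalue bound for independent sets.

## 2 Problem Definition

We are given training points $z_1,\dots,z_n$ and a test point $z_0$, where $z_i=(x_i,y_i)$. The sequence $z_0,\dots,z_n$ is exchangeable. The training indices are split into $k\ge2$ consecutive *chunks* of $b$ indices each, so $n=bk$. LOOCV is the case $b=1$.

An *incremental learner* $\mathcal L$ takes a model and an ordered batch of points and returns a new model. As in Joulani et al. [2015], a model may carry arbitrary internal state. The learner sees data points only, and is not told their indices. Any randomness it uses is independent of the data.

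TreeCV works on a binary tree whose nodes are sets of indices. The root is $\{1,\dots,n\}$, and the *size* of a node is its number of chunks. A node of size $s\ge2$ has two children, made of its first $\lceil s/2\rceil$ and its last $\lfloor s/2\rfloor$ chunks. The root holds the empty model. The model of any other node is obtained from its parent's by one call to $\mathcal L$, whose batch consists of the points of the node's sibling. In the fixed version, batches are ordered by index. In the randomized version, each call uses an independent uniformly random order.

Let $f_i$ be the model at the leaf containing $i$. The *view* of $i$ is the sequence of ordered batches used to train $f_i$. By storing its input, a learner can make $f_i$ any given function of the view. We call it *online* if this function depends only on the concatenation of the batches.

Next, we define the prediction set. Fix a loss $\ell$ and a level $1/(n+1)\le\alpha\le1/2$. Let $r=\lfloor\alpha(n+1)\rfloor$ and $\ell_i(x,y)=\ell(f_i(x),x,y)$. The cross-conformal set at $x$ contains those $y$ for which $\ell_i(z_i)\ge\ell_i(x,y)$ holds for at least $r$ indices $i$. It misses $y_0$ exactly when
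$$N:=\sum_{i=1}^n\mathbb I\{\ell_i(z_i)\ge\ell_i(z_0)\}\le r-1.$$
The probability of this event is the *miscoverage*. We write $W_{\rm fix}$ and $W_{\rm rand}$ for its supremum over exchangeable distributions, learners and losses under the two versions of TreeCV.

For the absolute loss, the jackknife+ interval (called CV+ when $b>1$) runs from the $r$th smallest of the numbers $f_i(x)-\ell_i(z_i)$ to the $r$th largest of the numbers $f_i(x)+\ell_i(z_i)$. It contains the cross-conformal set, so our upper bounds apply to it. All our lower bounds use the absolute loss, outcomes $y_i=0$ and models $f_i\ge0$. In that case $N\le r-1$ makes the lower endpoint positive, so the lower bounds apply to the interval too.

As a baseline, we note that the argument of Barber et al. [2021] tolerates order dependence under the standard order.

**Proposition 1.** *Let $b=1$, and let $f_i$ be trained from scratch on $z_1,\dots,z_{i-1},z_{i+1},\dots,z_n$ in this order. For every learner, the miscoverage is at most $(2r-1)/(n+1)$.*

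*Proof.* Insert $z_0$ into the training sequence at a uniformly random place $J$, and call the result $w_0,\dots,w_n$. By exchangeability, this sequence is independent of $J$. For each pair $\{p,q\}$, train a model on the sequence with $w_p,w_q$ deleted. Draw an arrow $p\to q$ if its loss at $w_q$ is at least its loss at $w_p$. Every pair carries an arrow, and $N$ is the out-degree of $J$. If $m$ vertices have out-degree at most $r-1$, then $\binom m2\le m(r-1)$, so $m\le2r-1$. ∎

Thus every LOOCV learner constructed below gives valid intervals under standard CV.

## 3 Coverage under the Fixed Order

The *sign* of a list of distinct numbers is $(-1)^{I}$, where $I$ is its number of inversions. Swapping two entries changes the sign. Permuting consecutive blocks of even length does not. Reversing $m$ consecutive entries multiplies it by $(-1)^{\binom m2}$.

For distinct binary numbers $u,v$, written to a common length, let $d(u,v)$ be the position of their most significant differing digit. Then
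$$d(u,v)\ne d(v,w)\qquad\text{whenever }u<v<w,\tag{1}$$
because $v$ has the digit $1$ at the first position and $0$ at the second.

A *twin* is a node of size 2, and a *single* is a leaf whose parent has size 3. Every leaf either lies in a twin or is a single. The sibling of a single is a twin.

### 3.1 Reduction to Coloring

Let $(x_0,\dots,x_n)$ be a uniformly random ordering of $U=\{0,\dots,n\}$. Informally, a model knows which $b+1$ points it has not seen, and tries to guess which one is the test point. We want all models to guess correctly at the same time.

Formally, the *configuration* is the unordered family of the sets $\{x_i:i\in v\}$, where $v$ ranges over the nodes. It determines $x_0$, but does not record which child is on the left. An *exchange* replaces one training point by $x_0$ in all the sets that contain it.

**Lemma 2.** *If the configurations can be colored with $q$ colors so that every exchange changes the color, then $W_{\rm fix}\ge1/q$.*

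*Proof.* The shape of a subtree depends only on its size, and batches are ordered by index. Hence the view of $i$ determines the sets of all nodes not containing $i$. Once the test point is specified among the $b+1$ unseen points, the sets on the path to $i$ are determined as well. The resulting $b+1$ configurations are pairwise related by exchanges, so they have distinct colors.

Fix a color of probability at least $1/q$. Let the model predict $1$ at the unseen point that yields this color, if there is one, and $0$ elsewhere. If the true configuration has this color, then $f_i(x_0)=1$ and $f_i(x_i)=0$ for all $i$, so $N=0$. ∎

To get a first idea, let $b=1$ and suppose the learner were told $i$. It could then bet on the sign of $(x_0,\dots,x_n)$, and all models would be right together with probability $1/2$. This does not work for TreeCV, because a model cannot tell which leaf of a twin it occupies. Indeed, a twin and the test point give three pairwise related configurations, so two colors never suffice.

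### 3.2 Leave-One-Out CV

The following lemma overcomes this obstacle when the twins can be numbered.

**Lemma 3.** *Let $V$ be a set of $2K+1$ numbers. To each sequence $(P_1,\dots,P_K)$ of disjoint two-element subsets of $V$ one can assign $(\kappa,\sigma)\in\mathbb Z_2\times\{\pm1\}$ so that:*

*(i) replacing an element of some $P_j$ by the unused element of $V$ changes $(\kappa,\sigma)$;*

*(ii) an even permutation of the sequence does not change $(\kappa,\sigma)$.*

*Proof.* Fix $o\in V$ and a perfect matching $M$ of $V\setminus\{o\}$. Together, $M$ and the pairs $P_j$ form alternating cycles (possibly doubled edges) and one alternating path
$$o=u_0,\ u_1,\ \dots,\ u_{2h},$$
where $u_{2h}$ is the unused element and $h=0$ is allowed. The edges $\{u_{2t},u_{2t+1}\}$ are pairs, and the other path edges belong to $M$.

Let $\kappa$ be the number of cycles modulo 2. Let $\sigma$ be the product of the signs of three lists:

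1. the vertices $u_0,\dots,u_{2h}$;
2. the $M$-edges in path order, each represented by its smaller element;
3. the indices of the pairs in path order, followed by the indices of the remaining pairs in increasing order of their smaller elements.

Permuting the pairs only relabels the third list, which proves (ii).

For (i), let $w$ be the replaced element. If $w$ lies on a cycle, that cycle is absorbed into the path. If $w=u_{2t}$, the new pair $\{u_{2t+1},u_{2h}\}$ closes a new cycle. In both cases $\kappa$ changes.

If $w=u_{2t+1}$, the cycles stay the same and the path becomes
$$u_0,\dots,u_{2t},\ u_{2h},u_{2h-1},\dots,u_{2t+1}.$$
With $m=h-t$, the three lists undergo reversals of lengths $2m$, $m$ and $m-1$. Since
$$\binom{2m}2+\binom m2+\binom{m-1}2=3m(m-1)+1$$
is odd, $\sigma$ changes. ∎

A configuration does not come with a numbering of its twins. However, an exchange at a twin leaves the singles untouched, and an exchange at a single leaves the twins untouched. Each kind of node can therefore be used to number the other.

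**Theorem 4.** *Let $b=1$ and $n\ge3$. At every level $\alpha$:*

*(i) if $5\cdot2^t\le n\le6\cdot2^t$ for an integer $t\ge0$, then $W_{\rm fix}\ge1/8$;*

*(ii) for general $n$, $W_{\rm fix}=\Omega(1/\log\log\log n)$, and $W_{\rm fix}\ge1/48$ whenever $n<2^{252}$.*

*Proof.* List the points at the singles in increasing order of the least point of their sibling twins, and append $x_0$. Let $\sigma_0$ be the sign of this list. An exchange at a single swaps two entries, so it changes $\sigma_0$.

The parent of a twin has size 3, 4 or 5. A parent of size 3 or 5 contains exactly one single. Order the twins with such parents by the point at that single, breaking ties by the size of the parent. No exchange at a twin affects this order. Then, for each node of size 4, append its two twins, starting with the one that holds the node's least point.

Apply Lemma 3 to this sequence, with $V$ consisting of $x_0$ and the points in twins. By part (ii) of the lemma, the order in which the nodes of size 4 are taken does not matter. An exchange at a twin preserves $V$. It therefore changes $(\kappa,\sigma)$, unless it is a *switch*, meaning that it alters which twin of a node of size 4 holds the least point.

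In case (i), all nodes at depth $t$ have size 5 or 6, so no node has size 4. Thus $(\sigma_0,\kappa,\sigma)$ is a coloring with eight colors, and Lemma 2 applies.

For (ii), we add a coordinate that detects switches. Suppose that $\chi$ colors the increasing 4-tuples of $U$ with $1,\dots,q$ so that
$$\chi(a_1,\dots,a_4)\ne\chi(a_2,\dots,a_5)\qquad\text{whenever }a_1<\dots<a_5.\tag{2}$$
Give a node of size 4 the weight $0$ if its least and greatest points form a twin. Otherwise, give it the $\chi$-color of its sorted points.

Consider a switch that turns the twin $\{w,p\}$ into $\{c,p\}$, and let the sibling twin be $\{u,v\}$ with $u<v$. Reversing the exchange if necessary, we may assume $w<u<\min(p,c)$. There are three cases.

- If $p>v$, the weight goes from zero to nonzero.
- If $p<v$ and $c<v$, it goes from nonzero to zero.
- If $p<v<c$, it goes from $\chi(w,u,p,v)$ to $\chi(u,p,v,c)$.

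Hence every switch changes the sum of the weights modulo $q+1$, and $8(q+1)$ colors suffice.

It remains to construct $\chi$. By (1), the analogue of (2) for pairs holds with $\lceil\log_2(n+1)\rceil$ colors. Suppose it holds for $m$-tuples with at most $\binom s{\lfloor s/2\rfloor}$ colors, and identify these colors with $\lfloor s/2\rfloor$-element subsets of $\{1,\dots,s\}$. Color $(a_1,\dots,a_{m+1})$ by an element that belongs to the set of $(a_1,\dots,a_m)$ but not to that of $(a_2,\dots,a_{m+1})$. The color of $(a_2,\dots,a_{m+2})$ does belong to the latter set, so the property holds for $(m+1)$-tuples with $s$ colors.

Two such steps give $q=O(\log\log\log n)$. Since $\binom{10}5=252$ and $\binom52=10$, they give $q=5$ for $n<2^{252}$. ∎

### 3.3 Independent Data

With independent continuous data, a model no longer knows the unseen points. It must rank all possible inputs at once. The next lemma shows that two signs are enough to do so.

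**Lemma 5.** *Let $s,e\in\{\pm1\}$. Consider a list of distinct numbers in $[0,1)$ with one blank entry, known up to an even permutation. From it one can construct $f:[0,1)\to[0,3]$ with the following property. Suppose that filling the blank with $w$ gives a list $\lambda$ of sign $s$, and that $\prod_{u\in\lambda}\operatorname{sgn}(c-u)=e$. Then $f(c)>f(w)$.*

*Proof.* Let $\varepsilon(x)=\prod_u\operatorname{sgn}(x-u)$, with the product taken over the known entries. Filling the blank with $x$ gives the sign $\theta\varepsilon(x)$, for a known $\theta\in\{\pm1\}$. Put $F=\{x:\varepsilon(x)=\theta s\}$. Define $f(x)=1+e\theta s\,x$ on $F$, and $f(x)=3$ elsewhere.

We have $w\in F$, so the claim is clear if $c\notin F$. If $c\in F$, then $e=\theta s\operatorname{sgn}(c-w)$, and so $f(c)-f(w)=|c-w|>0$. ∎

**Theorem 6.** *Let $b=1$ and $L=\lceil\log_2(1/\alpha)\rceil+3$, and let $x_0,\dots,x_n$ be independent and uniform on $[0,1)$. There is a learner whose miscoverage under fixed TreeCV is at least $1/(32L)$. If $n$ is a power of two, there is an online learner whose miscoverage is at least $1/(8L)$.*

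*Proof.* Give a twin with points $u,v$ the weight $\min(d(u,v),L)$, and let $H$ be the sum of the weights modulo $L$. Let $B$ be the number of indices in twins of weight $L$. Then $\mathbb E B\le n2^{1-L}$. Since $r\ge\alpha(n+1)/2$, Markov's inequality gives
$$\mathbb P(B\ge r)\le2^{2-L}/\alpha\le1/2.$$

Let $\lambda_0$ list the points at the singles, ordered by the least points of their sibling twins. Let $\lambda_1$ list the twins in any order, each written increasingly. For $j=0,1$, let $s_j$ be the sign of $\lambda_j$, and let $e_j=\prod_{u\in\lambda_j}\operatorname{sgn}(x_0-u)$. The vector $(H,s_0,e_0,s_1,e_1)$ takes at most $16L$ values. Fix a value that occurs together with $B<r$ with probability at least $1/(32L)$. The learner acts as if this value occurs.

The size of the last batch tells the learner whether $i$ is a single. If it is, the view contains all twins and all other singles. It therefore determines $\lambda_0$ with $x_i$ blank.

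Otherwise, the view contains the partner $p$ of $x_i$ and all other twins. From $H$ the learner obtains the weight $h$ of its own twin. If $h<L$, the $h$th digit of $p$ shows whether $x_i<p$. This determines $\lambda_1$ with $x_i$ blank, up to an even permutation.

In both cases the learner outputs the function of Lemma 5. If $h=L$, it outputs zero. On the chosen event, only indices in twins of weight $L$ contribute to $N$, so $N\le B\le r-1$.

If $n$ is a power of two, there are no singles, and only $4L$ values occur. The concatenated view then consists of the other twins, one after another, followed by $p$. So the learner is online. ∎

For example, take $n=2^{20}$ and $\alpha=1/(n+1)$. The online learner misses with probability at least $1/192$ under fixed TreeCV. By Proposition 1, it misses with probability below $10^{-6}$ under standard CV.

We do not know whether the worst case for independent data tends to zero with $\alpha$, uniformly in $n$. A positive answer would settle a biased form of Levine's hat conjecture, which to our knowledge is open. In that game, each of $K$ players wears an infinite stack of hats, each black independently with probability $1/4$. Seeing only the other stacks, every player must point to a black hat in their own. The conjecture is that the optimal success probability $p_K$ tends to zero.

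To see the connection, take $n=3K$ with $K$ a power of two. The players are the twins, numbered by the points at their sibling singles. A twin's $j$th hat is black if the $j$th digits of its left and right points are $1$ and $0$. When all players succeed, the partner's digit at the chosen position tells each model which leaf of its twin it occupies. Writing each twin from left to right in $\lambda_1$, the proof above then gives miscoverage at least $1/16$ of the strategy's success probability, at every level.

### 3.4 Larger Chunks

When $b>1$, an exchange can move a point across several others in its chunk. We detect this with a deletion-correcting code. The next lemma is a form of the code of Tenengolts [1984], as simplified by Nguyen et al. [2024]. We include a proof for completeness.

**Lemma 7.** *There is an integer-valued function $\Phi$ on words over $\mathbb Z_L$ with the following property. If two different words of length $m$ arise by inserting one letter into the same word, then their $\Phi$-values are distinct and differ by less than $mL$.*

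*Proof.* For a word $(t_1,\dots,t_{m-1})$, put $v_m=0$ and let $v_p$ be the least integer congruent to $t_p$ that is at least $v_{p+1}$. Let $\Phi=\sum_pv_p$. A letter inserted at position $p\in\{1,\dots,m\}$ receives a value $\xi\in[v_p,v_p+L)$.

If $p=1$ or $\xi\le v_{p-1}$, no other value changes, and $\Phi$ grows by $\xi\in[0,v_1+L)$. As the values are non-increasing, $\xi$ determines the new word.

Otherwise, each of $v_1,\dots,v_{p-1}$ grows by $L$, and $\Phi$ grows by
$$\xi+(p-1)L\in\big(v_{p-1}+(p-1)L,\ v_p+pL\big).$$
The numbers $v_p+pL$ increase with $p$, up to $mL$. So all these intervals are disjoint subsets of $[0,mL)$, and the growth of $\Phi$ determines the new word. ∎

**Theorem 8.** *For all $b\ge1$ and $k\ge2$,*
$$\max\Big\{\frac\alpha2,\ \frac1{8b\lceil\log_2(n+1)\rceil}\Big\}\le W_{\rm fix}\le2\alpha+\frac2{b+1}.$$

*Proof.* The upper bound is the argument of Vovk et al. [2018]. If $N_v$ is the contribution of chunk $v$ to $N$, then $(1+N_v)/(b+1)$ is a valid p-value, because the chunk and the test point are exchangeable given the other data. Twice an average of p-values is a p-value [Rüschendorf, 1982]. Hence $\mathbb P(N\le r-1)\le2(k+r-1)/(n+k)$, which implies the upper bound.

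For the lower bounds we use the data of Section 3.1. The model $f(x)=x$ has miscoverage $r/(n+1)\ge\alpha/2$.

Next, let $L=\lceil\log_2(n+1)\rceil$, and call the twins and the singles *blocks*. The *word* of a set $a_1<\dots<a_m$ is $(d(a_1,a_2),\dots,d(a_{m-1},a_m))$, read modulo $L$. For $u<w<v$ we have $d(u,v)=\min\{d(u,w),d(w,v)\}$. So adding a point to a nonempty set inserts one letter into its word.

Color a configuration by three quantities, writing each block in increasing order:

1. the sum of $\Phi$ over the words of the blocks, modulo $2bL$;
2. the sign of the list of twins, in any order, followed by $x_0$;
3. the sign of the list of singles, ordered by the least points of their sibling twins, followed by $x_0$.

There are $8bL$ colors. Suppose an exchange turns a block $S\cup\{w\}$ into $S\cup\{c\}$, where by symmetry $w<c$. If no point of $S$ lies between $w$ and $c$, the list containing that block undergoes a single swap, so its sign changes.

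Otherwise, let $u$ be the least point of $S$ above $w$, and let $u'$ be its successor in $S\cup\{c\}$. The old and new words have the letters $d(w,u)$ and $d(u,u')$ in the same position, so they differ by (1). Both arise by insertion into the word of $S$. By Lemma 7, the first quantity changes. Lemma 2 completes the proof. ∎

Note that incremental stability, in the sense of Joulani et al. [2015], does not prevent any of these failures. Multiplying the bounded predictions above by a small constant makes the stability parameter arbitrarily small and leaves $N$ unchanged. Shuffling the dataset once before running TreeCV does not help either, since the data are already exchangeable.

## 4 Coverage under the Randomized Order

The learners of Section 3 read the structure of other subtrees from the order within each batch. Shuffling hides this structure. A model still sees which points arrived together, and different models still share most of their shuffles. In this section we determine the effect of what remains.

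### 4.1 Coverage Guarantee

**Theorem 9.** *For all $b\ge1$ and $k\ge2$,*
$$W_{\rm rand}\le\frac{2r}{n+2}<2\alpha.$$

*Proof.* By exchangeability, we may place $z_{\pi(i)}$ at position $i$, where $\pi$ is an independent uniform permutation of $\{0,\dots,n\}$. Generate each shuffle by sorting the batch by the labels $\pi(i)$ and then applying an independent uniform permutation. Condition on these permutations, on the original data and on the learner's randomness. Now only $\pi$ is random, and the model at a node depends on $\pi$ only through the *sets* of labels in the batches leading to it.

We work with real functions of $\pi$, with $\langle g,h\rangle=\mathbb E[gh]$. Permutations of positions act on these functions as isometries. For a node $v$, let $G_v$ be the group that permutes the positions within $v$ and within each batch leading to $v$. Let $P_v$ be the orthogonal projection that averages over $G_v$. Let $\tau_i$ swap the positions $0$ and $i$, and put $T_v=\sum_{i\in v}\tau_i$. The operator $T_v$ is self-adjoint and commutes with $P_v$.

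If $h$ is invariant under the permutations of $v$, then $(h+T_vh)/(|v|+1)$ is its average over the permutations of $v\cup\{0\}$. This average is an orthogonal projection of $h$, so
$$\langle h,T_vh\rangle\ge-\|h\|^2.\tag{3}$$

Let $a=\mathbb I\{N\le r-1\}$, $\delta=\mathbb Ea$ and $g=a-\delta$. Define $Q(v)=\langle P_vg,T_vP_vg\rangle$. We first show that
$$\sum_{v\text{ leaf}}Q(v)\ge-2\delta(1-\delta).\tag{4}$$

Let $v$ have children $v',v''$. Then $G_{v'}=G_{v''}\subseteq G_v$. Put $\Delta_v=P_{v'}g-P_vg$. Since $P_v\Delta_v=0$ and $T_vP_vg$ lies in the range of $P_v$, we have $\langle\Delta_v,T_vP_vg\rangle=0$. Using $T_v=T_{v'}+T_{v''}$ and applying (3) to each child,
$$Q(v')+Q(v'')=Q(v)+\langle\Delta_v,T_v\Delta_v\rangle\ge Q(v)-2\|\Delta_v\|^2.$$
Sum this over the internal nodes, and apply (3) at the root:
$$\sum_{v\text{ leaf}}Q(v)\ge-\|P_{\rm root}g\|^2-2\sum_{v\text{ internal}}\|\Delta_v\|^2.\tag{5}$$

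The functions $P_{\rm root}g$ and $\Delta_v$ are pairwise orthogonal. Indeed, the average of $\Delta_v$ over the permutations of $v$ is zero, while $P_{\rm root}g$ is invariant under them. So is $\Delta_u$, for every internal node $u\not\subseteq v$, because $v$ then lies within a child of $u$ or within one batch leading to $u$. Each of these functions is also an orthogonal projection of $g$. By Bessel's inequality, their squared norms sum to at most $\|g\|^2=\delta(1-\delta)$. Hence (5) implies (4).

Now fix a leaf $v$, and put $a_v=P_va\in[0,1]$. For $i\in v$, let $e_i=\mathbb I\{\ell_i(z_i)\ge\ell_i(z_0)\}$, evaluated on the permuted data. The swap $\tau_i$ does not change the model at $v$, so $e_i+\tau_ie_i\ge1$. The sum $N_v=\sum_{i\in v}e_i$ is invariant under $G_v$. Therefore
$$
\begin{aligned}
\mathbb E[aN_v]=\mathbb E[a_vN_v]
&\ge\sum_{i\in v}\mathbb E[a_v(\tau_ia_v)e_i]\\
&=\frac12\sum_{i\in v}\mathbb E[a_v(\tau_ia_v)(e_i+\tau_ie_i)]\\
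&\ge\frac12\langle a_v,T_va_v\rangle=\frac12\big(|v|\delta^2+Q(v)\big).
\end{aligned}
$$
Summing over the leaves and using (4),
$$(r-1)\delta\ge\mathbb E[aN]\ge\tfrac12n\delta^2-\delta(1-\delta).$$
If $\delta>0$, this rearranges to $(n+2)\delta\le2r$. ∎

The proof uses neither equal chunks nor a balanced tree. It also applies if each batch is sorted by a fixed total order on data points instead of being shuffled.

### 4.2 Tightness

The bound of Theorem 9 is strictly larger than the tournament bound of Proposition 1. The next theorem shows that this difference is real. In particular, the comparisons made by randomized TreeCV cannot in general be represented by a tournament on the $n+1$ points.

**Theorem 10.** *If $b=1$ and $n$ is divisible by 4, then $W_{\rm rand}=2r/(n+2)$.*

*Proof.* Write $n=2m$, so that $m$ is even and $r\le m$. Use the data of Section 3.1. Consider the graph on the $m$-element subsets of $U$ in which disjoint sets are adjacent. Each edge omits exactly one point of $U$, so the $m+1$ edges at $S$ correspond to the points of $U\setminus S$. The children of the root hold sets $S,S'$ that form a uniformly random edge, and the omitted point is $x_0$.

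The graph is connected and vertex-transitive. Its order $\binom{2m+1}m=\frac{2m+1}{m+1}\binom{2m}m$ is even. Every connected vertex-transitive graph of even order has a perfect matching [Godsil and Royle, 2001, Section 3.5]. After one is removed, the graph is regular of even degree, so it splits into 2-factors [Petersen, 1891].

If $r$ is odd, mark the matching and $(r-1)/2$ of the 2-factors. If $r$ is even, mark $r/2$ of the 2-factors and orient their cycles. In both cases, each $S$ has $r$ marked edges, and hence $r$ marked points in $U\setminus S$.

For each $S$, choose a tournament on $U\setminus S$ in which marked points beat unmarked ones. If $r$ is odd, let it be regular on the marked points, so that each loses $(r-1)/2$ times. If $r$ is even, let the points of outgoing edges lose $r/2$ times and those of incoming edges $r/2-1$ times. These scores are obtained by deleting a vertex from a regular tournament on $r+1$ vertices. In both cases, the point omitted by a marked edge loses $r-1$ times in total in the tournaments at the edge's two ends.

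The learner reads $S$ from its first batch. Of the two points it has not seen, it predicts $1$ at the winner in the tournament of $S$, and it predicts $0$ elsewhere. Then $N$ is the number of losses of $x_0$ in the tournaments of $S$ and $S'$. So $N=r-1$ whenever $\{S,S'\}$ is marked, which has probability $r/(m+1)=2r/(n+2)$. ∎

### 4.3 Running Time

A shuffle takes time linear in the size of the batch, and each point belongs to at most $\lceil\log_2k\rceil$ batches. Theorem 9 therefore gives valid jackknife+ intervals after feeding the learner at most $n\lceil\log_2n\rceil$ points, compared with $n(n-1)$ for standard LOOCV. As usual, each test input must be evaluated under all $k$ models. In the experiments of Joulani et al. [2015], shuffling roughly doubles the running time of TreeCV.

## 5 Conclusion

We studied the prediction sets obtained from the models of TreeCV. Under the fixed order, the jackknife+ has no guarantee for exchangeable data that vanishes with $\alpha$, and no guarantee polynomial in $\alpha$ even for independent data. Under the randomized order, the $2\alpha$ guarantee holds for every incremental learner and every number of folds, and our bound is exact for LOOCV when $4\mid n$.

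The counterexamples are designed to exploit the order, and they do not show that common learners undercover. Three questions remain open: whether a constant lower bound holds for every $n$, whether one holds for independent data, and whether the logarithm in Theorem 8 can be removed.
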